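# Worst-Agent Stationarity in Asynchronous Zeroth-Order Distributed Learning Takes Θ(log m) Time on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative distributed learning, each of $m$ agents controls its own parameters, measures a noisy nonconvex cost, and exchanges delayed scalars with its neighbors. Behmandpoor, Moonen, and Patrinos bounded the expected squared partial gradient of every agent in this setting. Their bound needs time polynomial in $m$ to certify a fixed accuracy, even when each agent has few neighbors. This paper determines the optimal dependence on $m$. We give an asynchronous zeroth-order method with scalar messages that needs $O(\log m)$ time on every bounded-degree network. We prove a matching $\Omega(\log m)$ lower bound, which holds even with a known graph, shared randomness, exactly known local costs, and unlimited messages. For accuracy $\varepsilon$ and gradient bound $G$, the factor in front of $\log m$ is $\exp(O(G^2/\varepsilon^2))$. A second lower bound shows that $\exp(\Omega(G^2/\varepsilon^2))$ time is necessary on large networks.

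## I. Introduction

### A. Distributed learning with zeroth-order oracles

Agents in a communication network often affect each other's costs and can only measure those costs. Behmandpoor, Moonen, and Patrinos [1] study how such agents can minimize their average cost $f$ under asynchronous activity and bounded delays. Their main theorem bounds the expected squared partial gradient of each agent.

Related methods bound the full gradient. With $m$ agents, total dimension $n$, and root-mean-square delay $\bar b$, Tang, Ren, and Li [2] reach $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ in $O(\bar b\sqrt m\,n^2\varepsilon^{-6})$ noisy iterations. Asynchronous residual feedback and diminishing stepsizes are treated in [3] and [4]. For recent single-agent upper and lower bounds, see [5], [6].

### B. Guarantees for individual agents

On a sparse network, a bound on the full gradient controls the average agent. To control a prescribed agent, it must allow the initial gap of the whole network to be spent at that agent. Even for exact synchronous gradient descent, this costs a factor $m$. The bound in [1] costs a factor of order $m^6n$ (see Section VI). We are not aware of a published logarithmic bound for this problem.

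The closest ideas come from two other areas. *Extended dissipative systems:* local energy estimates control gradient flows on Euclidean space and lattices [7], [8]. They rely on balls having small boundaries, which fails on expanders. *Local potential problems:* Balliu et al. [9] make all nodes of a bounded-degree graph locally optimal at once in $O(\log^6 m)$ rounds. Their labels are finite, their potentials are known, and their messages and local computation are unrestricted.

This paper makes three contributions.

1. We propose a method that makes each agent nearly stationary in $O(\log m)$ time on every bounded-degree graph. It uses noisy cost values and scalar messages. Unlike the method in [1], it needs no global clock, timestamps, or knowledge of the delay bound.
2. We prove that $\Omega(\log m)$ time is necessary at constant accuracy. Thus no rate independent of $m$ holds on all bounded-degree graphs.
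3. We prove that the dependence $\exp(O(G^2/\varepsilon^2))$ on the accuracy is optimal up to the constant in the exponent.

## II. System Model

As in [1], $m\ge2$ agents address
$$
\min_{\theta=(\theta_1,\dots,\theta_m)\in\mathbb R^n} f(\theta):=\frac1m\sum_{\ell=1}^m f_\ell(\theta),
$$
where agent $i$ controls $\theta_i\in\mathbb R^{n_i}$. Put $\bar n:=\max_i n_i$.

The agents are the vertices of an undirected graph $\mathcal G$ with distance $d(\cdot,\cdot)$. Let $\mathcal N_i$ consist of $i$ and its neighbors, with $|\mathcal N_i|\le\kappa$ and $\kappa\ge2$. The cost $f_\ell$ depends only on the blocks $\theta_i$ with $i\in\mathcal N_\ell$.

**Assumption 1 (basic assumptions).** For every $\ell$:

1. $f_\ell$ is $L$-smooth.
2. $f_\ell(\theta^0)-\inf f_\ell\le\Delta$ at the initial point $\theta^0$.
3. A query returns $F_\ell(\theta,\xi)$, which has mean $f_\ell(\theta)$ and variance at most $\sigma^2$.

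The assumptions of [1] imply items 1 and 3, with $\sigma^2=L_\xi^2v^2$ in their notation. Item 2 is an additional, local form of their requirement that $f$ be bounded below.

Only $\kappa$ costs can depend on $\theta_i$, so $\nabla_if$ is small for the trivial reason that $f$ is an average. We therefore use
$$
g_i(\theta):=\frac m\kappa\nabla_if(\theta)=\frac1\kappa\sum_{\ell\in\mathcal N_i}\nabla_if_\ell(\theta).
$$
The goal is one random joint parameter $\hat\theta$ such that
$$
\max_{i\in[m]}\ \mathbb E\|g_i(\hat\theta)\|^2\le\varepsilon^2. \tag{1}
$$
The main theorem of [1] is stated with a separate best iteration for each agent, but its proof bounds a time average common to all agents. Criterion (1) keeps this common average and evaluates gradients at a joint iterate rather than at outdated parameters.

## III. Proposed Learning Setup

### A. Agent activity time

**Assumption 2 (asynchrony level).** Any $D$ consecutive time instants contain a query time and an update time of each agent. Messages travel in both directions along the edges of $\mathcal G$ and arrive within $D$ instants.

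A query sees the actions set at earlier instants. The agents need not know $D$.

### B. Message-passing architecture

We organize the work into *rounds* by a local handshake, as in Awerbuch's synchronizer [10]. Agent $i$ sets its action and notifies $\mathcal N_i$. Once notified by all of $\mathcal N_\ell$, agent $\ell$ queries its oracle and sends the value to $\mathcal N_\ell$. Once agent $i$ has the values from all of $\mathcal N_i$, it starts the next round. A round may carry another scalar in place of a measured value. Samples in different rounds are independent of each other and of the agents' random choices.

**Proposition 1 (duration of a round).** *Every query in round $r$ is made at the joint action of round $r$. The first $r$ rounds take $O(Dr)$ time.*

*Proof.* After notifying $\ell$, an agent holds its action until it receives the value from $\ell$. This proves the first claim. Suppose all agents have started a round by time $t$. Notification, querying, delivery, and updating each take at most $D$ instants, so all have started the next round by time $t+4D$. ∎

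We also fix a coloring in which distinct agents within distance two have different colors. A greedy choice uses $\chi\le\min\{m,\kappa^2\}$ colors.

## IV. Zeroth-Order Optimization

Set
$$
a:=\frac\varepsilon3,\qquad \mu:=\frac a{200L},\qquad B:=\Big\lceil15000\Big(2\bar n+\frac{\bar n^2\sigma^2}{\mu^2a^2}\Big)\Big\rceil .
$$
Then $B=O(Q)$, where $Q:=\bar n+\bar n^2L^2\sigma^2/\varepsilon^4$.

To estimate gradients at $\theta$, the colors take turns. Each agent $i$ of the current color draws $u$ uniformly from the unit sphere of $\mathbb R^{n_i}$ and plays $\theta_i\pm\mu u$ in two rounds. The other agents play their unperturbed blocks. From the received values $F_\ell^\pm$, agent $i$ forms the spherical estimator [11], [12]
$$
Y=\frac{n_i}{2\mu\kappa}\sum_{\ell\in\mathcal N_i}(F_\ell^+-F_\ell^-)\,u .
$$

It computes $M\ge3$ independent means, each of $B$ such vectors. For each mean, it finds the least radius of a ball centered there that contains more than $M/2$ of the means. The estimate $\hat g_i$ is a mean with the smallest such radius. This is the median selection of Nemirovski and Yudin; see [13]. All estimates are obtained in $2\chi BM$ rounds.

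**Proposition 2 (estimation error).** *Given $\theta$, let $b=\|g_i(\theta)\|+a$ and $z=(\|\hat g_i-g_i(\theta)\|-b/8)_+$. Then*
$$
\Pr(z>0)\le2^{-M},\qquad \mathbb Ez^2\le2^{-M}b^2/64 .
$$

*Proof.* See Appendix A.

## V. Proposed Distributed Learning

An agent can remain far from stationarity because its neighbors keep lowering their costs while raising its own. The proposed method detects such agents and shields them.

Agent $i$ keeps a counter $c_i$ of how often its gradient was large. The counters define heights $H_i$ that vary slowly along edges. Freezing thin layers of heights cuts the network into bands, and each band can spend only its own initial gap. The layers are shifted so that no agent is frozen often. Shifting layers is Baker's technique [14], and the counters are analyzed by multiplicative weights [15].

Given $\delta\in(0,1]$, let $R:=\lceil16/\delta\rceil$. Let $V\ge2$ bound the number of agents in every ball of radius $R$. The choice $V=\kappa^R$ is always valid. Set
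$$
\lambda:=\log(2V),\quad P:=\Big\lceil\frac{4\log m}\delta\Big\rceil,\quad K:=\Big\lceil\frac{3072V^2L\Delta}{\kappa\delta a^2}\Big\rceil,\quad M:=\Big\lceil\log_2\frac{512V^2}\delta\Big\rceil . \tag{2}
$$

**Algorithm 1 (at agent $i$).** Initialize $c_i=H_i=0$. In each of $P$ *phases*:

1. For $U=0,\dots,R-1$, perform one *run*:
   - Reset $\theta_i\leftarrow\theta_i^0$. The agent is *active* in this run if
   $$\lfloor(H_i+U-2)/R\rfloor=\lfloor(H_i+U+2)/R\rfloor .$$
   - Repeat $K$ times: compute $\hat g_i$ at the current iterate and, if active, set
   $$\theta_i\leftarrow\theta_i-\frac{(\|\hat g_i\|-a)_+}{2L}\,\frac{\hat g_i}{\|\hat g_i\|}, \tag{3}$$
   with no move if $\hat g_i=0$.
2. Let $x_i$ be the fraction of the $RK$ iterations of this phase in which $i$ was active and $\|\hat g_i\|>2a$.
3. Repeat $R$ times: exchange heights with the neighbors, and then set
$$
c_i\leftarrow c_i+\frac{x_i}R,\qquad H_i\leftarrow\max\Big\{\frac{Rc_i}\lambda,\ \max_{\ell\in\mathcal N_i\setminus\{i\}}H_\ell-1\Big\}.
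$$

The output $\hat\theta$ is uniform among the $PRK$ joint iterates at which gradients were estimated. The guarantees below are therefore statements about time averages.

## VI. Convergence Study

### A. Further definitions and assumptions

The following assumption is also made in [1]. Theorem 1 does not need it.

**Assumption 3 (boundedness).** $\|\nabla f_\ell(\theta)\|\le G$ for all $\ell$ and $\theta$.

An algorithm is *$T$-local* if each $\hat\theta_i$ is a measurable function of the graph, the index $i$, a random seed shared by all agents, and the functions $f_\ell$ with $d(i,\ell)\le T$.

Suppose the oracles are exact, the agents act only at multiples of $D$, and all messages take $D$ instants. Information then moves one edge per $D$ instants, whether through messages or measured costs. Under this admissible schedule, every method that stops by time $t$ is $(\lfloor t/D\rfloor+1)$-local.

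### B. Main results

**Theorem 1 (logarithmic convergence time).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$
\Pr\big(\|g_i(\hat\theta)\|>\varepsilon\big)\le\delta\qquad\text{for every }i\in[m].
$$
*It stops within time*
$$
O\Big(\frac{D\chi Q}{\delta^2}\,\log\Big(\frac{2V}\delta\Big)\Big(1+\frac{V^2L\Delta}{\kappa\delta\varepsilon^2}\Big)\log m\Big),
$$
*where the implied constant is universal.*

*Proof.* See Appendix B.

**Corollary 1 (mean-square guarantee).** *Let Assumptions 1 and 2 hold.*

1. *If Assumption 3 holds and $\varepsilon\le G$, then (1) is achieved in time*
$$
O\Big(DQ\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\kappa^{O(G^2/\varepsilon^2)}\log m\Big).
$$
2. *A single run with all agents active achieves (1) in time*
$$
O\Big(D\chi Q\Big(1+\frac{mL(f(\theta^0)-\inf f)}{\kappa\varepsilon^2}\Big)\log m\Big).
$$

*Proof.* See Appendix B.

Item 2 follows from the usual global descent argument and covers small or dense networks. Item 1 is the main improvement.

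For comparison, take unit batch size and maximum delay $D^{\max}\ge1$ in [1]. By the Cauchy–Schwarz and AM–GM inequalities, the right-hand side of their main theorem after $t$ iterations is at least of order
$$
\sqrt{(f(\theta^0)-\inf f)\,LD^{\max}m^2nG^2/t}
$$
for any stepsizes. Criterion (1) requires this to be at most $(\kappa\varepsilon/m)^2$, so $t$ must grow like $m^6n$. Corollary 1 needs only $\log m$.

The next theorem shows that the logarithm cannot be removed.

**Theorem 2 (necessity of $\log m$).** *There are a prime $p\equiv1\pmod4$ and a universal constant $c>0$ with the following property. Let $\mathcal G$ be a connected, nonbipartite, $(p+1)$-regular Ramanujan graph. Let $\kappa=p+2$, $n_i=1$, and $G^2\le L\Delta$. For every $T$-local algorithm with $2T+2<\operatorname{girth}(\mathcal G)$, some noiseless instance satisfying Assumptions 1 and 3 has*
$$
\max_i\mathbb E\|g_i(\hat\theta)\|^2\ge cG^2 .
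$$

*Proof.* See Appendix C.

For infinitely many $m$, such graphs exist with girth at least $\frac23\log_pm$ [16]. Hence, for small fixed $\varepsilon$ and the other problem constants fixed, the optimal worst-case time for (1) is $\Theta(D\log m)$.

We finally show that the exponential factor in Corollary 1 is necessary.

**Theorem 3 (necessity of $\exp(G^2/\varepsilon^2)$).** *There is a universal $c>0$ with the following property. Let $G^2\le L\Delta$, and let $R$ be an integer with $4\le R\le cG^2/(\kappa\varepsilon)^2$. Suppose $\mathcal G$ contains a complete binary tree of depth $R$ whose root $o$ has $n_o\ge R^2$. Any randomized algorithm that achieves (1) on all instances satisfying Assumptions 1 and 3 needs at least $2^{\lfloor R/4\rfloor}-1$ queries. This holds even if the algorithm is centralized and each query returns all values $f_\ell(\theta)$ and gradients $\nabla f_\ell(\theta)$ exactly.*

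*Proof.* See Appendix C.

For fixed $\kappa\ge4$, one can take $R$ of order $\min\{\log m,\,G^2/\varepsilon^2\}$. The lower bound is then $\min\{m,e^{G^2/\varepsilon^2}\}^{\Omega(1)}$, which corresponds to the two regimes of Corollary 1.

## VII. Application in Resource Allocation

In the use-case of [1], the agents are transmitters and $-f_\ell$ is an expected data rate. Bounded transmit power and finite mean channel gains give item 2 of Assumption 1. Smoothness and the bounds on noise and gradients must be checked for the chosen policies.

Suppose the transmitters have bounded density in the plane and interact only within a fixed range. Then $\kappa=O(1)$ and $V=O(R^2)$, so Theorem 1 gives time polynomial in $1/\varepsilon$ and $1/\delta$ and logarithmic in $m$. For the all-to-all coupling used in [1], item 2 of Corollary 1 applies with $\kappa=m$.

## VIII. Conclusion

On bounded-degree networks, worst-agent stationarity at small fixed accuracy takes $\Theta(D\log m)$ time in the worst case. Noisy cost values and scalar messages suffice to attain this. On large networks, the worst-case dependence on the accuracy is $\exp(\Theta(G^2/\varepsilon^2))$.

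The two lower bounds are separate, and we do not know whether their product is necessary. We also have not optimized the factor $Q$ or the large constant degree in Theorem 2.

## Appendix A. Preliminaries

### Proof of Proposition 2

By the coloring, $i$ is the only perturbed agent affecting the costs $f_\ell$ with $\ell\in\mathcal N_i$. Let $\phi$ be $\kappa^{-1}\sum_{\ell\in\mathcal N_i}f_\ell$, viewed as a function of $\theta_i$. It is $L$-smooth, with gradient $g=g_i(\theta)$ at $\theta_i$.

By the divergence theorem, $\mathbb EY$ is the average of $\nabla\phi$ over the ball of radius $\mu$ about $\theta_i$. Hence $\|\mathbb EY-g\|\le L\mu\le b/200$.

The function $\psi(u)=\phi(\theta_i+\mu u)-\phi(\theta_i-\mu u)$ is odd, and $\|\nabla\psi\|\le2\mu b$ on the unit ball. For $n_i\ge2$, the Poincaré inequality on the sphere gives
$$
\mathbb E\psi^2\le\frac{4\mu^2b^2}{n_i-1}\le\frac{8\mu^2b^2}{n_i}.
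$$
The last bound also holds for $n_i=1$. Given $u$, the noise in $\kappa^{-1}\sum_\ell(F_\ell^+-F_\ell^-)$ has mean zero and second moment at most $4\sigma^2$. Therefore
$$
\mathbb E\|Y\|^2\le2n_ib^2+n_i^2\sigma^2/\mu^2 .
$$
Each of the $M$ means thus has mean squared error at most $b^2/40000+b^2/15000\le(b/96)^2$.

If more than half of the means lie within $t/3$ of $g$, the selected ball has radius at most $2t/3$ and contains one of them. In that case $\|\hat g_i-g\|\le t$. Chebyshev's inequality and a union bound give, for $t\ge b/8$,
$$
\Pr(\|\hat g_i-g\|>t)\le2^M\Big(\frac b{32t}\Big)^M=\Big(\frac b{16t}\Big)^M .
$$
Taking $t=b/8$ proves the first claim. For the second,
$$
\mathbb Ez^2\le\int_{b/8}^\infty2\Big(t-\frac b8\Big)\Big(\frac b{16t}\Big)^Mdt=\frac{2\cdot2^{-M}(b/8)^2}{(M-1)(M-2)}\le\frac{2^{-M}b^2}{64}.\qquad∎
$$

**Lemma 1 (weighted descent).** *Consider a run with active set $\mathcal A$. Let $w\ge0$ satisfy $w_\ell=w_i$ whenever $i\in\mathcal A$ and $\ell\in\mathcal N_i$. Put $\Psi=\kappa^{-1}\sum_\ell w_\ell f_\ell$. At iteration $k$, let $s_i^k=(\|\hat g_i\|-a)_+$ and $r_i^k=(\|g_i\|-2a)_+$. Then*
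$$
\frac1K\sum_{k=0}^{K-1}\sum_{i\in\mathcal A}w_i\,\mathbb E\big[(s_i^k)^2+(r_i^k)^2\big]\le\frac{48L(\Psi(\theta^0)-\inf\Psi)}K+8a^22^{-M}\sum_iw_i .
$$

*Proof.* Let $v_i$ be the step (3). Apply the descent lemma to each $f_\ell$ and use the condition on $w$ to get
$$
\Psi(\theta+v)-\Psi(\theta)\le\sum_{i\in\mathcal A}w_i\Big(\langle g_i,v_i\rangle+\frac L2\|v_i\|^2\Big).
$$
Fix $i$, drop the indices, and put $e=\|\hat g-g\|$. The term in parentheses is at most
$$
-\frac s{2L}\Big(\|\hat g\|-e-\frac s4\Big).
$$

With $z$ as in Proposition 2, we have $e\le(\|g\|+a)/8+z$. Since $\|g\|\le\|\hat g\|+e$, this gives $e\le(\|\hat g\|+a+8z)/7$. If $s>0$, then $\|\hat g\|=s+a$. In all cases,
$$
s\Big(\|\hat g\|-e-\frac s4\Big)\ge\frac{17}{28}s^2-\frac87sz\ge\frac{s^2}4-z^2 .
$$

Also $s+z\ge\max\{0,(7\|g\|-9a)/8\}\ge7r/8$, so $s^2\ge3r^2/8-z^2$. Thus
$$
\frac{s^2}4-z^2\ge\frac{s^2}8+\frac{3r^2}{64}-\frac98z^2 .
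$$
Since $b\le r+3a$, Proposition 2 gives $\mathbb E[z^2\mid\theta]\le2^{-M}(r^2+9a^2)/32$. As $M\ge3$, the conditional expectation of the last right-hand side is at least
$$
\frac{\mathbb E[s^2\mid\theta]+r^2-8a^22^{-M}}{24}.
$$
Summing over $i$, taking expectations, and telescoping proves the lemma. ∎

## Appendix B. Convergence Study

### Proof of Theorem 1

*Step 1: heights.* We claim that, at all times and for all $\ell\in\mathcal N_i$,
$$
\frac{Rc_i}\lambda\le H_i\le\max_j\Big(\frac{Rc_j}\lambda-d(i,j)\Big),\qquad |H_i-H_\ell|\le2 . \tag{4}
$$
The first two inequalities follow by induction, because the counters never decrease.

In one repetition of step 3, $Rc_i/\lambda$ changes by at most $1/\lambda\le1$. A maximum changes by no more than its arguments do, and the zero heights are a fixed point for zero counters. By induction, each height changes by at most one per repetition. Hence $H_i^{\rm new}\ge H_\ell^{\rm old}-1\ge H_\ell^{\rm new}-2$, which proves (4).

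Put $S=\sum_ie^{c_i}$ and $q_i=e^{\lambda H_i/R}$. A ball of radius $kR$ contains at most $V^k$ agents. By (4), $q_i\ge e^{c_i}$ and
$$
\sum_iq_i\le\sum_je^{c_j}\sum_i(2V)^{-d(i,j)/R}\le S\sum_{k\ge0}\frac{V^{k+1}}{(2V)^k}=2VS .
$$

*Step 2: one phase.* Condition on the preceding phases. For the run with offset $U$, set
$$
w_i=\exp\Big(\lambda\Big(\Big\lfloor\frac{H_i+U}R\Big\rfloor+1-\frac UR\Big)\Big).
$$
Then $q_i\le w_i\le2Vq_i$, so $\sum_iw_i\le4V^2S$. By (4), an active agent has the same weight as all its neighbors. Lemma 1 therefore applies, with $\Psi(\theta^0)-\inf\Psi\le\Delta\sum_iw_i/\kappa$.

The event $\|\hat g_i\|>2a$ implies $s_i>a$. Averaging Lemma 1 over $U$ and using (2) yields
$$
\mathbb E\sum_ie^{c_i}x_i\le4V^2\Big(\frac{48L\Delta}{\kappa Ka^2}+8\cdot2^{-M}\Big)S\le\frac\delta8S .
$$

*Step 3: all phases.* A phase adds $x_i\in[0,1]$ to $c_i$, and $e^{x_i}\le1+2x_i$. Each phase thus multiplies $\mathbb ES$ by at most $1+\delta/4$. Initially $S=m$. By Jensen's inequality, the final counters satisfy
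$$
\frac{\mathbb Ec_i}P\le\frac{\log\mathbb ES}P\le\frac{\log m}P+\frac\delta4\le\frac\delta2 .
$$

If $\|g_i(\hat\theta)\|>3a=\varepsilon$, one of three events occurs at the selected iteration.

- Agent $i$ is inactive. This happens for four of the $R$ offsets, so its probability is at most $\delta/4$.
- Agent $i$ is active and $\|\hat g_i\|>2a$. This has probability $\mathbb Ec_i/P\le\delta/2$.
- We have $\|\hat g_i\|\le2a$ and $\|g_i\|>3a$. Then $\|\hat g_i-g_i\|>(\|g_i\|+a)/8$. By Proposition 2, this has probability at most $2^{-M}\le\delta/4$.

These probabilities sum to at most $\delta$. The algorithm uses $PR(2\chi BMK+1)$ rounds, and Proposition 1 gives the time bound. ∎

### Proof of Corollary 1

For item 1, apply Theorem 1 with accuracy $\varepsilon/2$, $\delta=\varepsilon^2/(2G^2)$, and $V=\kappa^R$. Since $\|g_i\|\le G$, we obtain $\mathbb E\|g_i(\hat\theta)\|^2\le\varepsilon^2/4+\varepsilon^2/2$.

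For item 2, apply Lemma 1 with $w\equiv1$, $2^M\ge16m$, and $K\ge96Lm(f(\theta^0)-\inf f)/(\kappa a^2)$. Its right-hand side is then at most $a^2$. Since $\|g_i\|\le2a+r_i$, Minkowski's inequality gives (1). ∎

## Appendix C. Lower Bounds

Notation introduced in each proof below is local to that proof. We write $F=\sum_\ell f_\ell$ and take $\theta^0=0$.

Both theorems use the following rescaling. Suppose the costs are nonnegative, $C_1$-smooth, and $C_1\sqrt R$-Lipschitz, with $f_\ell(0)\le C_1R$. Replace them by
$$
\theta\mapsto\frac{C_1\zeta^2}L\,f_\ell\Big(\frac{L\theta}{C_1\zeta}\Big). \tag{5}
$$
This multiplies gradients by $\zeta$. If $C_1\zeta\sqrt R\le G$ and $G^2\le L\Delta$, the new costs satisfy Assumptions 1 and 3.

### Proof of Theorem 2

We show that a successful local algorithm would approximately solve a recursion on a tree, using only the labels of that tree. We then show that the recursion has no such solution. This type of obstruction is related to non-endogeny [17] and to the game of Simon and Tomkowicz [18]. Step 2 is a conditional form of correlation decay for local algorithms [19].

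*Step 1: the instances.* Put $\beta=10^6$. By Dirichlet's theorem, choose a prime $p\equiv5\pmod{12}$ so large that $\alpha:=(p+1)/6-\beta\ge10^9$.

Let $\mathbb T$ be the infinite $(p+1)$-regular tree, with a reference vertex $o$. Orient its edges and color them with $1,\dots,6$ so that, for each color $j$, every vertex has $\alpha$ $j$-children and $\beta$ $j$-parents.

A *type* is a family of angles indexed by the finite words over $\{1,\dots,6\}$. In a random type, the angles are independent and uniform on $[0,2\pi)$. Write $\tau=(\omega;\tau_1,\dots,\tau_6)$, where $\omega$ belongs to the empty word and $\tau_j$ is the type formed by the words starting with $j$.

Give $o$ a random type, and assign types outward as follows.

- A new $j$-child of a vertex of type $\tau$ receives the type $\tau_j$.
- A new $j$-parent of a vertex of type $\tau$ receives a type whose $j$th component is $\tau$. Its angle and other components are drawn afresh.

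Both rules are conditional laws of the same pair $(\tau,\tau_j)$, whose two marginals agree. The resulting Markov field $(\tau(v))_{v\in\mathbb T}$ therefore has a law that does not depend on the choice of $o$.

Independently, draw a uniform covering map $\pi:\mathbb T\to\mathcal G$. That is, $\pi(o)$ is uniform, and the remaining neighbors are matched uniformly at each outward step. Along a geodesic, $\pi$ is a stationary nonbacktracking walk. The joint law of the types and $\pi$ is invariant under all automorphisms of $\mathbb T$ that preserve colors and orientations.

Let $\Lambda(t)=t^2/2$ for $|t|\le1$ and $\Lambda(t)=|t|-1/2$ otherwise. For $u\in\mathbb T$, define an instance $I_u$ on $\mathcal G$ by
$$
f_{\pi(v)}=\Lambda(t_v),\qquad t_v=\theta_{\pi(v)}-\omega(v)-\frac1\alpha\sum_{v'\text{ child of }v}\cos\theta_{\pi(v')},
$$
for all $v$ within distance $T+1$ of $u$. All other costs are zero. The girth condition makes $\pi$ injective on this ball. The costs meet the requirements of (5) with $R=1$ and a universal $C_1$.

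Fix the algorithm's seed. Let $X_u$ be the cosine of the output of agent $\pi(u)$ on $I_u$. It depends only on the types and on $\pi$ within distance $T+1$ of $u$. By invariance, the function
$$
\phi(\tau):=\mathbb E[X_u\mid\tau(u)=\tau]\in[-1,1]
$$
does not depend on $u$. Put $Y_u=X_u-\phi(\tau(u))$, so that $\mathbb EY_u^2\le1$.

*Step 2: averages depend essentially only on the type.* We claim that, for each $j$,
$$
\mathbb E\Big(\frac1\alpha\sum_{u\ j\text{-child of }o}Y_u\Big)^2\le\frac4\beta . \tag{6}
$$
Let $\mathbb T_j$ consist of $o$, its $j$-children, their $j$-parents, their $j$-children, and so on. Its *upper* vertices have degree $\alpha$ and its *lower* vertices have degree $\beta$. All lower vertices have the same type $\tau^*$. By invariance, $\mathbb EY_uY_{u'}=\gamma(d(u,u'))$ for some function $\gamma$ and all lower $u,u'$.

If $d(u,u')\ge2T+6$, a lower vertex separates the balls of radius $T+1$ about $u$ and $u'$. Their types are therefore independent given $\tau^*$. Hence $\mathbb EY_uY_{u'}=\mathbb E\,y_uy_{u'}$, where $y_u=\mathbb E[Y_u\mid\tau^*,\pi]$. For fixed $\tau^*$, the functions $y_u$ and $y_{u'}$ are bounded and have mean zero. They depend on $\pi$ in the two balls, and these restrictions are linked only through the nonbacktracking walk along the connecting path.

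By the Ihara–Bass formula [20], the spectrum of the nonbacktracking matrix of $\mathcal G$ consists of copies of $\pm1$ and the roots of $z^2-\vartheta z+p$, where $\vartheta$ ranges over the adjacency eigenvalues. Here $\vartheta=p+1$ is simple, and all other eigenvalues satisfy $|\vartheta|\le2\sqrt p$. So the walk on directed edges has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $p^{-1/2}$. With $\rho=\beta^{-1/2}>p^{-1/2}$, it follows that
$$
|\gamma(d)|\le C_2\rho^d
$$
for all even $d$, where $C_2$ may depend on $\mathcal G$ and $T$.

Let $(W_k)$ be simple random walk on $\mathbb T_j$ from a lower vertex $u_0$. Set $a_k=\mathbb E\gamma(d(u_0,W_{2k}))$. The left-hand side of (6) equals $a_1$.

For $Z=\sum_u\Pr(W_{2k}=u)Y_u$, we have $\mathbb EY_{u_0}Z=a_k$ and $\mathbb EZ^2=a_{2k}$. The second identity holds because kernels on the lower vertices that depend only on distance commute: their product again depends only on distance, and is therefore symmetric. Cauchy–Schwarz now gives $a_k^2\le a_{2k}$, so $a_1^k\le a_k$ when $k$ is a power of two.

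Each step of the walk moves toward $u_0$ with probability at most $1/\beta$. Therefore
$$
a_1^k\le a_k\le C_2\Big(\rho+\frac1{\beta\rho}\Big)^{2k}=C_2\Big(\frac4\beta\Big)^k .
$$
Taking $k$th roots and letting $k\to\infty$ proves (6).

*Step 3: stationarity implies a recursion.* Run the algorithm on $I_o$. By $T$-locality, the output at $\pi(u)$ has cosine $X_u$ for every child $u$ of $o$. Let $e$ be the $L^2$ norm of $\partial F/\partial\theta_{\pi(o)}$ at the output.

This derivative is $\Lambda'(t_o)$ plus $6\beta$ terms from the parents, each of size at most $1/\alpha$. Moreover,
$$
\Big|X_o-\cos\Big(\omega(o)+\frac1\alpha\sum_{u\text{ child of }o}X_u\Big)\Big|\le\min\{2,|t_o|\}\le2|\Lambda'(t_o)| .
$$
Define $\Phi(\tau)=\cos\big(\omega+\sum_{j=1}^6\phi(\tau_j)\big)$. Conditioning on $\tau(o)$ contracts the $L^2$ norm, so (6) gives
$$
\eta:=\|\phi-\Phi\|_2\le\|X_o-\Phi(\tau(o))\|_2\le2e+\frac{12\beta}\alpha+\frac{12}{\sqrt\beta}\le2e+0.024 . \tag{7}
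$$

*Step 4: the recursion has no approximate solution.* Suppose $\eta\le1/16$. Obtain $\tau'$ from a random type $\tau$ by resampling each angle independently with probability $s$. Put
$$
N(s)=\|\phi(\tau)-\phi(\tau')\|_2,\qquad z(s)=\mathbb E\cos(\phi(\tau)-\phi(\tau')) .
$$
Then $N(0)=0$. The function $N$ is continuous, because $\phi$ is an $L^2$ limit of functions of finitely many angles.

The six differences $\phi(\tau_j)-\phi(\tau_j')$ are independent, symmetric, and independent of the top angles. Conditioning on whether $\omega$ is resampled gives
$$
\|\Phi(\tau)-\Phi(\tau')\|_2^2=s+(1-s)(1-z(s)^6). \tag{8}
$$
The norm in (8) differs from $N(s)$ by at most $2\eta\le1/8$. Thus $N(1)\ge7/8$, and $N(s)=1/2$ for some $s$.

For $|t|\le2$ we have $1-t^2/2\le\cos t\le1-t^2/3$. At this $s$, therefore, $7/8\le z(s)\le11/12$. The right-hand side of (8) is then at least $1-(11/12)^6>0.4$. Its left-hand side is at most $(5/8)^2<0.4$, a contradiction.

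So $\eta>1/16$, and (7) gives $e>1/60$ for every seed. Averaging over seeds, some fixed instance and agent have mean squared partial derivative at least $1/3600$. Rescaling by (5) with $\zeta=G/C_1$ proves the theorem with $c=(60C_1\kappa)^{-2}$. ∎

### A hard function with a small gradient bound

Theorem 3 uses a chain of hidden directions, in the manner of Carmon et al. [21]; see [22] for a recursive construction in low dimension. Here the Lipschitz constant must be of order $\sqrt{\log N}$ for a chain of length $N$. We obtain this by arranging the chain as a search tree.

**Lemma 2 (Lipschitz chain).** *For each $J\ge1$ there is a random function $h:\mathbb R^{16J^2}\to\mathbb R$ with the following properties, where $C$ is universal.*

1. *It is $C$-smooth and $C\sqrt J$-Lipschitz. The value $h(0)$ is deterministic, and $h(0)-\inf h\le24\cdot4^J$.*
2. *An algorithm making at most $2^J-2$ value-and-gradient queries finds a point with $\|\nabla h\|<3/4$ with probability at most $0.55$.*

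*Proof.* Write $x=(x_0,\dots,x_{J-1})$ with $x_j\in\mathbb R^{16J}$, and let $\nu(y)=\sqrt{1+\|y\|^2}$.

Take a complete binary tree with leaves $1,\dots,N=2^J$, numbered from left to right. For $i<N$, *node $i$* is the lowest common ancestor of leaves $i$ and $i+1$. It has level $j$ if its children have height $j$. Give it an independent uniform unit vector $u_i$, and put
$$
z_i=\langle u_i,x_j\rangle-\nu(x_j)/2 .
$$

Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\varphi:\mathbb R\to[0,6]$ with $\varphi'=1$ on $[-3,1]$ and $\varphi'=0$ outside $[-4,2]$. Set
$$
Z_j=6\cdot4^j,\qquad A_j(z)=S\Big(\frac{z-1}{Z_j}\Big),\qquad \rho_j(z)=\int_0^zS(t)\,S(Z_j+2-t)\,dt\in[0,2Z_j].
$$
Leaf $i<N$ has value $-\varphi(z_i)$, and leaf $N$ has value $0$. Node $i$ of level $j$ has value
$$
v=(1-A_j(z_i))\,v_{\rm left}+A_j(z_i)\,(v_{\rm right}-Z_j)-\rho_j(z_i). \tag{9}
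$$
Define $h=4v_{\rm root}+\sum_j\nu(x_j)$.

*Regularity.* By induction, values at height $j$ lie in $[-Z_j,0]$. This gives the gap bound. At $x=0$, all $z_i$ equal $-1/2$, so $h(0)$ is deterministic.

Differentiate along a unit direction $(e_0,\dots,e_{J-1})$. At level $j$ we have $|\dot z_i|\le2\|e_j\|$ and $|\ddot z_i|\le\|e_j\|^2$. Let $p_j$ and $q_j$ be the largest absolute first and second derivatives of the values at height $j$. Then $p_0,q_0\le C$, and (9) gives
$$
p_{j+1}\le p_j+C\|e_j\|,\qquad q_{j+1}\le q_j+Cp_j/Z_j+C\|e_j\|^2 .
$$
Hence $p_j=O(1+\sqrt j)$ and $q_j=O(1)$. The term $\sum_j\nu(x_j)$ is $1$-smooth and $\sqrt J$-Lipschitz. This proves item 1.

*Large gradients.* Start at the root. At node $i$ of level $j$, go left if $z_i\le1$, go right if $z_i\ge1+Z_j$, and otherwise stop. Suppose the search stops at node $i$ or reaches leaf $i<N$.

In either case the search visits node $i$, and the value of that node enters $v_{\rm root}$ with coefficient one. If its level is $j$, all other nodes of level $j$ have coefficient zero. Thus, with $\nu=\nu(x_j)$,
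$$
\nabla_{x_j}h=-b\,u_i+\Big(1+\frac b2\Big)\frac{x_j}\nu,
$$
where
$$
b=4\big[A_j'(z_i)(v_{\rm left}-v_{\rm right}+Z_j)+\rho_j'(z_i)+w\,\varphi'(z_i)\big]
$$
and $w\in[0,1]$ is the coefficient of leaf $i$. All three terms are nonnegative.

If the search stops at node $i$, then $\rho_j'(z_i)=1$. If it reaches leaf $i$, then $w=1$ and $z_i\le1$. So either $b\ge4$ or $z_i<-3$.

If $b\ge4$, then $\langle\nabla_{x_j}h,-u_i\rangle\ge b/2-1\ge1$. If $z_i<-3$, then $\nu>2$ and
$$
\Big\langle\nabla_{x_j}h,\frac{x_j}\nu\Big\rangle=1-\frac{bz_i}\nu-\frac{1+b/2}{\nu^2}\ge\frac34 .
$$
Therefore $\|\nabla h\|<3/4$ forces the search to reach leaf $N$, which requires $z_{N-1}>0$.

*Hidden directions.* Let $h^{(t)}$ be obtained by replacing $A_j$ and $\rho_j$ with zero at all nodes $i\ge t$. Every leaf after $t$ then has coefficient zero, so $h^{(t)}$ depends only on $u_1,\dots,u_t$. It agrees with $h$ near any point where $z_i<0$ for all $i\ge t$.

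Pad the algorithm to $N-2$ queries and count its output as point $N-1$. Answer its $t$th query using $h^{(t)}$. Point $t$ is then independent of $u_i$ for $i\ge t$.

A uniform unit vector in $\mathbb R^k$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-k/8}$. So, except with probability $N^2e^{-2J}\le4/e^2<0.55$, every point $t$ has $z_i<0$ for all $i\ge t$. On this event the simulated run is the true run, and its output has $z_{N-1}<0$. ∎

### Proof of Theorem 3

Let $J=\lfloor R/4\rfloor$ and $\Gamma^2=18R$. Take $h$ from Lemma 2, and define
$$
\psi(t)=\int_0^t\min\{1,\ s_+/\Gamma^2\}\,ds .
$$
Then $\psi\ge0$ and $\psi(t)\ge t-\Gamma^2/2$. Also $\psi'(t)=1$ exactly when $t\ge\Gamma^2$.

The root $o$ controls the argument $x$ of $h$, which is possible because $16J^2\le R^2$. Every other vertex $v$ of the binary tree uses one coordinate $y_v$. Put $E_v=\psi(\Gamma y_v)$. With sums taken over the children of the vertex in question, set
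$$
A_v=3\Gamma^2+\frac34\sum_{v'}E_{v'}-\Gamma y_v\quad(v\ne o),\qquad A_o=\Gamma^2+h(x)-h(0)+\frac34\sum_{v'}E_{v'} .
$$
Let $f_v=\psi(A_v)$ on the tree, and let all other costs be zero.

Each $A_v$ is $O(1)$-smooth and $O(\Gamma)$-Lipschitz, and $\psi'$ is $\Gamma^{-2}$-Lipschitz. The costs therefore meet the requirements of (5) with a universal $C_1$. We rescale with $\zeta=4\kappa\varepsilon$, which is allowed if $c\le(4C_1)^{-2}$. In the unscaled problem, (1) becomes
$$
\mathbb E\|\nabla_iF(\hat\theta)\|^2\le1/16\qquad\text{for all }i. \tag{10}
$$

Call $v\ne o$ *sound* if $|\partial F/\partial y_v|<\Gamma/4$ at the output. Only $f_v$ and the parent's cost depend on $y_v$, so
$$
\frac{\partial F}{\partial y_v}\le-\Gamma\psi'(A_v)+\frac34\Gamma .
$$
A sound vertex thus has $\psi'(A_v)<1$, that is, $A_v<\Gamma^2$. It follows that
$$
E_v\ge\Gamma y_v-\frac{\Gamma^2}2\ge\Gamma^2+\frac34\sum_{v'}E_{v'} . \tag{11}
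$$

By (10), a vertex is unsound with probability at most $\Gamma^{-2}$. The path from a given leaf to $o$ therefore contains an unsound vertex with probability at most $R/\Gamma^2=1/18$. By Markov's inequality, with probability at least $8/9$, at least half of the $2^R$ paths contain none.

On this event, iterating (11) and using $E_v\ge0$ gives
$$
\frac34\sum_{v'\text{ child of }o}E_{v'}\ge\frac{\Gamma^2}2\Big(\frac32\Big)^R\ge24\cdot4^J\ge h(0)-\inf h .
$$
Hence $A_o\ge\Gamma^2$, so $\nabla_xF=\nabla h(x)$ at the output.

By (10) again, $\|\nabla_xF\|<3/4$ with probability at least $8/9$. For every realization of $h$, the algorithm therefore finds a point with $\|\nabla h\|<3/4$ with probability at least $7/9$.

One query to the network can be simulated by one query to $h$. Since $7/9>0.55$, Lemma 2 shows that at least $2^J-1$ queries are needed. ∎
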